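# Exact Blind Community Detection Beyond the Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals on the nodes of a network are often available when its edges are not. We study exact recovery of a planted partition from $m$ signals, each obtained by filtering white noise on a new, unobserved graph with $n$ nodes and mean degree $d$. For fixed filters, the guarantee of Roddenberry, Schaub, Wai and Segarra needs about $n^2$ signals, and covariance clustering needs order $n\log n$. We show that $n\log n$ is not a barrier. A polynomial-time algorithm that knows no model parameter recovers the number of communities and the partition from $O(n\log n/\sqrt d)$ signals for uniform excitations, and from $O(n\log n/d)$ signals for discrete ones. The second rate is optimal for first-order filters when $d=o(n/\log n)$. For general excitations we give an explicit sample size in terms of Fisher information, and prove that it is the sharp threshold for smooth laws when $d\gg\sqrt n$.

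## I. Introduction

Communities give a coarse description of a networked system that can persist while individual links change. In many applications the links are never recorded, and only the states of the nodes are measured.

Roddenberry, Schaub, Wai and Segarra [1] model each measurement as white noise passed through a graph filter, with the graph redrawn every time from one planted partition model (PPM). Their main finite-sample result [1, Thm. 2] shows that spectral clustering of the sample covariance recovers the partition from $\widetilde\Omega((c_1-c_2)^{-2})$ bounded signals. Here $c_1>c_2$ are the covariances within and between communities. They also give a condition under which a description-length rule does not underestimate the number of communities. Overestimation is left open.

The covariance is the same for all white excitations. In this paper, *we ask how many signals are needed when their whole distribution is used.*

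### A. Related literature

The model was introduced in [2]. Blind detection on a single graph is studied in [3], [4].

The strongest applicable guarantees we know concern variable clustering. For sub-Gaussian vectors, a fixed number of groups, and noise variance and spectral gap of constant order, Bunea et al. [5] recover a block covariance structure from $O(n\log n)$ samples. The number of groups may be unknown [6]. They also prove that this order is necessary for Gaussian vectors.

Entrywise transformations improve principal component analysis under non-Gaussian noise, with a gain governed by Fisher information [7]–[10]. The closest work is that of Jung, Chung and Lee [9], on detecting a deterministic multiplicative spike in smooth noise when $m\asymp n$. Lemma 3(ii) extends their linearization to random graph filters. Fisher information also governs clustering error in location mixtures [11]. These works do not treat hidden random graphs or the degree-dependent rates obtained here.

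We borrow several other ideas. Greedy spectral initialization followed by nodewise refinement follows [12], and voting over batches is the median-of-means device. Selection by reproducibility is a form of clustering stability [13]. Faster estimation under irregular densities is classical [14], as are edge switchings [15].

### B. Contributions and outline

First, we save a factor $n/k$ over the finite-sample argument of [1], where $k$ is the number of communities, and we determine $k$ exactly. This holds for every filter and every exchangeable excitation. Second, for fixed filters and fixed $k$, we prove the following bounds. The constant $\Gamma$ is defined in (3).

| Excitation law | Signals that suffice | Matching lower bound |
|---|---|---|
| Has an atom | $O(n\log n/d)$ | Finite support, first-order filter, $d=o(n/\log n)$ |
| Bounded density with a jump | $O(n\log n/\sqrt d)$ | Not proved |
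| Infinite Fisher information | $\epsilon n\log n$, any $\epsilon>0$ | Not applicable |
| Finite Fisher information | $(4+\epsilon)n\log n/(k\Gamma)$ | Sharp constant for smooth laws, $d\gg\sqrt n$ |

Sections II and III give the background and algorithms. Section IV states the theorems, Sections V–VII prove them, and Section VIII discusses what remains open.

## II. Preliminaries: Graph Filters and Random Graphs

**General notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $|X|_1=\sum|X_{ij}|$, and $\circ$ for the entrywise product. Scalar functions act on vectors entrywise. The positive constants $c,C$ may change from line to line. The notation $O_{L^p}$, $o_{L^p}$ refers to $L^p$ norms, and w.h.p. means with probability tending to one as $n\to\infty$.

**Planted partition model.** The partition $g$ has $k\ge2$ communities $\mathcal C_1,\dots,\mathcal C_k$ of size $s=n/k$. Distinct nodes are joined independently, with probability $a/n$ inside a community and $b/n$ otherwise. Put
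$$d=\frac{a+(k-1)b}{k},\qquad \mu=\frac{a-b}{kd},\qquad u=\frac{\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}}{\sqrt{2s}}.$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Let $P$ project onto the vectors that are constant on communities and orthogonal to $\mathbf 1$, and let $Q=\Pi-P$.

**Graph filters.** The shift $S$ is the adjacency matrix $A$ or the Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$. A filter $H$ is a polynomial in $S$.

**Fisher information.** For a law $\nu$ of unit variance, let
$$J=\sup\{(\mathbb E_\nu f')^2/\mathbb E_\nu f^2:\ f\in C_c^1,\ \mathbb E_\nu f^2>0\}.$$
This equals $\int (p_\nu')^2/p_\nu$ if $\nu$ has an absolutely continuous density $p_\nu$, and is infinite otherwise [16, Sec. 4.4]. One has $J\ge1$, with equality only for Gaussian laws.

**Concentration.** Besides textbook inequalities, we use three facts. For i.i.d. copies of $x\in\mathbb R^n$, write $C_x=\mathbb Exx^\top$ and $\widehat C_x=m^{-1}\sum_\ell x^{(\ell)}x^{(\ell)\top}$.

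- **(F1)** [17] If $\|x\|^2\le r$ and $t=r\log(2n/\delta)/m$, then $\|\widehat C_x-C_x\|\le C(\sqrt{t\|C_x\|}+t)$ with probability at least $1-\delta$.
- **(F2)** [18, Rem. 5.40] If $x$ has bounded sub-Gaussian norm and $m\ge n$, then $\|\widehat C_x-C_x\|\le C\sqrt{n/m}$ w.h.p.
- **(F3)** [19, Thm. 5.2] Suppose edges are independent with probabilities $O(d/n)$, and $d\ge c\log n$. For every $p$ there is $C$ such that $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-p}$.

## III. Problem Statement and Algorithms

### A. System model and problem statement

We observe $m$ independent copies of $y=Hw$. Each copy uses a new PPM graph and an excitation $w$ independent of that graph.

**Problem 1 (Model order selection).** Determine $k$.

**Problem 2 (Partition recovery).** Determine $g$ as an unlabeled partition.

For a function $f$ and a level $r$, define the *feature*
$$x=\Pi f(y)\,\mathbb 1\{\|f(y)\|^2\le r\}.$$
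If the entries of $w$ are exchangeable, the law of $x$ is invariant under all permutations that preserve $g$. The entries of $C_x$ therefore take one value on the diagonal, one within communities, and one between them. Since $C_x\mathbf 1=0$,
$$C_x=\lambda_2P+\lambda_3Q=\lambda_3\Pi+\theta P,\qquad \theta:=\lambda_2-\lambda_3. \tag{1}$$
Put $\lambda=\max(\lambda_2,\lambda_3)$.

### B. Proposed algorithms

Ties and undefined steps are resolved arbitrarily.

**Algorithm 1 (Model order and rough groups).**

1. Split the ordered eigenvalues of $\widehat C_x$ on $\mathbf 1^\perp$ at their largest gap.
2. Let $\widehat P$ be the spectral projector of the side with fewer eigenvalues. Set $\hat k=1+\operatorname{rank}\widehat P$.
3. For $c=1,\dots,\hat k$, consider the balls of radius $\frac12(\hat k/n)^{1/2}$ centered at the remaining rows of $\widehat P$. Choose one containing the most remaining rows, call their indices $\widehat{\mathcal C}_c$, and remove them.

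**Algorithm 2 (Partition recovery).** The input consists of the rough groups, a $q\times q$ matrix $K$, and fresh samples of features $x^1,\dots,x^q$.

1. Split the samples into $B$ equal batches.
2. In each batch, node $i$ votes for the $c$ that maximizes the batch sum of
$$\frac1{|\widehat{\mathcal C}_c\setminus i|}\sum_{j\in\widehat{\mathcal C}_c\setminus i}\ \sum_{p,p'}K_{pp'}x^p_ix^{p'}_j.$$
3. Assign each node its most frequent vote.

The *basic procedure* for $(f,r,\delta)$ gives half of the samples to each algorithm. It uses $q=1$ and $B=\lceil8\log(2n/\delta)\rceil$. It sets $K=1$ if $\widehat P$ belongs to the upper eigenvalues and $K=-1$ otherwise.

The next two algorithms choose features from the data. The first searches for a narrow window in which a small shift of the signal is conspicuous.

**Algorithm 3 (Local features).** Let $\phi(z)=\frac12(1+z)(1-z^2)_+^3$.

1. Let $\xi\in n^{-1}\mathbb Z$ range over $[-\log n,\log n]$. Let $\tau$ and $r$ range over the powers of two in $[1/n,2n]$.
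2. For each triple, run the basic procedure with $f(t)=\phi((t-\xi)/\tau)$ and $\delta=1/n$ on each of three disjoint thirds of the data. Relabel the nodes uniformly at random before each run, and undo this afterwards.
3. Accept a partition if it has no singleton and all three runs return it for some triple. Output an accepted partition with the most blocks.

**Algorithm 4 (Global features).** Let $f_1,f_2,\dots$ enumerate the sines and cosines of rational frequency. Fix $q$, and put $x^p=\Pi f_p(y)$ for $p\le q$.

1. On $m_1=\lceil n\sqrt{\log n}\rceil$ samples, run Algorithm 1 for every feature $x^p+x^{p'}$ with $p\le p'$. Keep the run with the largest gap.
2. On those samples, let $\widehat\Sigma_{pp'}$ be the average of $\langle x^p,x^{p'}\rangle/n$, and $\widehat W_{pp'}$ the average of $\langle x^p,\widehat Px^{p'}\rangle/(\hat k-1)$.
3. Run Algorithm 2 on the other samples, with $B=1$ and $K=(\widehat\Sigma+I/q)^{-1}-(\widehat W+I/q)^{-1}$.

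## IV. Main Results

**Theorem 1.** *Let $s\ge3$ and let the entries of $w$ be exchangeable. Let the filter and $a,b,k,f,r$ be arbitrary, subject to $\theta\neq0$. There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and*
$$m\ge C\,\frac{kr\lambda}{\theta^2}\log\frac{2n}{\delta}, \tag{2}$$
*the basic procedure returns $k$ and $g$ with probability at least $1-\delta$.*

For $f(t)=t$ and $\|y\|^2\le r$, this is the setting of [1], with $\theta=s(c_1-c_2)$. We add exchangeability and drop the sign conditions. The proof in [1] needs covariance error $O(\theta/\sqrt n)$, whereas ours tolerates $O(|\theta|/\sqrt k)$. This saves a factor $n/k$ in samples. Larger gains come from the choice of $f$.

**Assumption 1.** As $n\to\infty$:

- $k$ and $a/b\in(0,\infty)\setminus\{1\}$ are fixed, $d\ge c\log n$ for some $c>0$, and $a,b\le n/2$.
- The entries of $w$ are i.i.d. from a fixed law $\nu$ with mean zero, variance one and finite fourth moment.
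- $H=h(S/d)$ for a fixed polynomial $h$ with $h(\omega_3)\ne0$ and $\rho:=h(\omega_2)/h(\omega_3)\neq1$.

Here $(\omega_1,\omega_2,\omega_3)$ is $(1,\mu,0)$ for $S=A$ and $(0,1-\mu,1)$ for $S=L$.

Under this assumption the covariance of $y$ has gap $\theta\to\rho^2-1$. When $\rho^2>1$, the sample size in [1] is thus of order $n^2$, up to logarithms.

We call recovery *impossible* if every estimator succeeds with probability $o(1)$ for a uniformly random $g$, even when it knows all other parameters.

**Theorem 2.** *Under Assumption 1, there are constants $c,C$, independent of $n$ and $d$, for which the following hold.*

1. *If $\nu$ has an atom and $m\ge Cn\log n/d$, Algorithm 3 returns $g$, and hence $k$, w.h.p.*
2. *The same conclusion holds for $m\ge Cn\log n/\sqrt d$ if $\nu$ has a bounded density with unequal one-sided limits at some point.*
3. *If $\nu$ has finite support, $\deg h=1$ and $d=o(n/\log n)$, recovery is impossible for $m\le cn\log n/d$.*

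For general laws, define
$$\Gamma=(\rho-\rho^{-1})^2+(J-1)(\rho-1)^2(1+\rho^{-2}), \tag{3}$$
with $\Gamma=\infty$ if $J=\infty$ or $\rho=0$. Call $\nu$ *smooth* if it is sub-Gaussian and has a density $e^{-V}$ with $V''$ and $V'''$ bounded. Any bounded law convolved with a Gaussian is smooth.

**Theorem 3.** *Let Assumption 1 hold, with $\Gamma>0$.*

1. *Fix $0<\gamma<\Gamma$. For every sufficiently large fixed $q$, Algorithm 4 returns $g$ w.h.p. when $m\ge4n\log n/(k\gamma)$. Its first step returns $k$ w.h.p. for any choice of $m_1$ with $m_1/n\to\infty$.*
2. *Suppose that $\nu$ is smooth, $h(\omega_1)h(\omega_2)\ne0$ and $d/\sqrt n\to\infty$. For every fixed $\epsilon\in(0,1)$, recovery is impossible when $m\le(1-\epsilon)\,4n\log n/(k\Gamma)$.*

### A. Examples

**Example 1.** The illustrative model of [1] has uniform excitation, $d\asymp\log n$ and $H=(I-L/(2d))^5$. Here $\rho=(1+\mu)^5$, so $O(n\sqrt{\log n})$ signals suffice. With $\pm1$ excitation, $O(n)$ suffice. For the same filter with $d\asymp n$, these bounds become $O(\sqrt n\log n)$ and $O(\log n)$.

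**Example 2.** For $H=I-2A/(\mu d)$ we have $\rho=-1$, and the covariance gap tends to zero. Nevertheless $\Gamma=8(J-1)$ is positive for every non-Gaussian excitation.

## V. Proof of Theorem 1

### A. The rough groups

**Lemma 1.** *Suppose $\|\widehat C_x-C_x\|\le\epsilon|\theta|/\sqrt k$, with $\epsilon$ below a small absolute constant. Then $\hat k=k$ and $\|\widehat P-P\|_F^2\le8\epsilon^2$. After relabeling, $|\widehat{\mathcal C}_c\triangle\mathcal C_c|\le C\epsilon^2s$ for every $c$.*

*Proof.* By Weyl's inequality, the largest gap separates groups of $k-1$ and $n-k$ eigenvalues, so $\hat k=k$. The Davis–Kahan theorem gives $\|\widehat P-P\|\le2\epsilon/\sqrt k$, and the Frobenius bound follows.

Call $i$ good if $\|(\widehat P-P)e_i\|\le1/(8\sqrt s)$. At most $\beta=512\epsilon^2s$ nodes are not good. Distinct rows of $P$ are at distance $\sqrt{2/s}$. Hence no ball contains good nodes of two communities, while a ball centered at a good node contains all remaining good nodes of its community.

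In each of the $k$ rounds some community still has all its good nodes. The selected set therefore has at least $s-\beta$ nodes, including at least $s-2\beta$ good nodes of one community. At most $2\beta<s-2\beta$ nodes of that community remain, so it is not selected again. Each symmetric difference is at most $3\beta$. ∎

### B. Establishing Theorem 1

By (F1), (2) and Lemma 1, with probability at least $1-\delta/2$ we have $\hat k=k$, $K=\operatorname{sign}\theta$, and all symmetric differences at most $s/10$. Condition on such a first stage. For $i\in\mathcal C_c$ and $c'\ne c$, put
$$v=s\left(\frac{\mathbf 1_{\widehat{\mathcal C}_c\setminus i}}{|\widehat{\mathcal C}_c\setminus i|}-\frac{\mathbf 1_{\widehat{\mathcal C}_{c'}\setminus i}}{|\widehat{\mathcal C}_{c'}\setminus i|}\right). \tag{4}$$
Then $v_i=0$, $v\perp\mathbf 1$, $\|v\|^2\le4s$ and $(Pv)_i\ge1/2$. Node $i$ prefers $c$ to $c'$ if the batch sum of $Kx_i\langle v,x\rangle$ is positive. By (1), each summand has mean $|\theta|(Pv)_i\ge|\theta|/2$.

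To bound the variance, let $\tilde v$ equal, on each community $\mathcal C$, the average of $v$ over $\mathcal C\setminus i$. Write $v=\tilde v-\tilde v_ie_i+v'$. Then $\|\tilde v\|^2\le6s$ and $\|v'\|^2\le4s$. Moreover $v'_i=0$, and $v'$ sums to zero on each $\mathcal C\setminus i$. We have
$$\mathbb Ex_i^2\langle\tilde v,x\rangle^2\le\frac{r\lambda\|\tilde v\|^2}{s},\qquad \tilde v_i^2\,\mathbb Ex_i^4\le\frac{r\lambda\|\tilde v\|^2}{s},\qquad \mathbb Ex_i^2\langle v',x\rangle^2\le\frac{r\lambda\|v'\|^2}{s-2}.$$
The first bound follows by averaging $x_i^2$ over $\mathcal C_c$. The second uses $x_i^2\le r$. The third follows by averaging over independent uniform permutations of the sets $\mathcal C\setminus i$.

The variance is thus at most $Cr\lambda$. By Chebyshev's inequality and a union bound over $c'$, each vote is wrong with probability at most $1/4$. By Hoeffding's inequality, node $i$ is misassigned with probability at most $e^{-B/8}\le\delta/(2n)$. A union bound over $i$ finishes the proof. ∎

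## VI. Proof of Theorem 2

From now on we normalize $h(\omega_3)=1$. Its sign can be absorbed into $w$, and its magnitude only rescales the grids and frequencies by a constant.

### A. Linearizing the features

Put $M=S/d$ and $\bar M=\omega_1\mathbf 1\mathbf 1^\top/n+\omega_2P+\omega_3Q$. Let $N$ be the off-diagonal part of $H$, and let
$$\bar N=h(\bar M)-I=(h(\omega_1)-1)\mathbf 1\mathbf 1^\top/n+(\rho-1)P.$$

**Lemma 2.** *For every fixed $p$ there is an event $\mathcal E$, depending only on $A$ and of probability $1-O(n^{-p})$, on which all degrees are $O(d)$ and*
$$\|N-\bar N\|^2\le C/d,\qquad \sum_i(H_{ii}-1)^2\le Cn/d.$$

*Proof.* Take the event in (F3), together with a Chernoff bound on the degrees. Let $\Delta=0$ if $S=A$, and $\Delta=\operatorname{diag}(A\mathbf 1)/d-I$ if $S=L$. Then
$$\|\Delta\|\le C,\qquad\|\Delta\|_F^2\le Cn/d,\qquad\|M-\bar M-\Delta\|\le C/\sqrt d,$$
where the middle bound comes from applying $A-\mathbb EA$ to $\mathbf 1$.

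The matrix $R=\bar M-\omega_3I$ has entries $O(1/n)$, so $\|\Delta R\|\le C/\sqrt d$. Expand $h(\omega_3I+\Delta+R)$ in products of $\Delta$ and $R$. Every mixed product is $O(d^{-1/2})$. Hence $H=h(\omega_3I+\Delta)+\bar N+O(d^{-1/2})$ in operator norm, which gives both claims. ∎

All matrices are polynomially bounded off $\mathcal E$. We take $p$ large and omit the negligible contribution of $\mathcal E^c$ to expectations. Lemma 2 and symmetry give
$$\max_j\sum_iN_{ij}^2\le C/d\ \text{ on }\mathcal E,\qquad \mathbb E(H_{11}-1)^2+\mathbb E(y_1-w_1)^2\le C/d. \tag{5}$$
For two graphs with degrees $O(d)$, telescoping the powers gives $|H-H'|_1\le C|M-M'|_1$. Consequently
$$\langle u,f(Hw)-f(H'w)\rangle=O_{L^2}\big(\|f'\|_\infty|M-M'|_1/\sqrt n\big). \tag{6}$$

**Lemma 3.** *Let $F=\langle u,f(y)\rangle$, where $\|f'\|_\infty$ and $\|f''\|_\infty$ are $O(n)$. Put $\varepsilon_f=\|f'\|_\infty/\sqrt d+\|f''\|_\infty/d$.*

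*(i) We have $\mathbb E[F\langle u,w\rangle]=\mathbb E[w_1f(y_1)]+(\rho-1)\mathbb Ef'(y_1)+O(\varepsilon_f)$.*

*(ii) If $f$ is fixed, then $F=\langle u,\mathcal Bf(w)\rangle+o_{L^2}(1)$, where $\mathcal Bf(t)=f(t)+(\rho-1)(\mathbb E_\nu f')\,t$.*

*Proof.* For $i\ne j$, the variable $y_i-N_{ij}w_j$ does not involve $w_j$. Taylor expansion at these points and (5) give
$$F=u_jf(y_j)+F_j+w_jD_j+E_j,\qquad |E_j|\le\frac{C\|f''\|_\infty w_j^2}{d\sqrt n}. \tag{7}$$
Here $F_j$ and $D_j=\sum_iu_iN_{ij}f'(y_i-N_{ij}w_j)$ do not involve $w_j$. Also, $D_j$ differs from $[N(u\circ f'(y))]_j$ by at most $C\|f''\|_\infty|w_j|/(d\sqrt n)$. By Lemma 2,
$$\|D-\bar N(u\circ f'(y))\|=O_{L^2}(\varepsilon_f). \tag{8}$$
Multiply (7) by $u_jw_j$, take expectations and sum over $j$. Since $\bar Nu=(\rho-1)u$, this proves (i).

For (ii), the difference $R=F-\langle u,\mathcal Bf(w)\rangle$ has mean zero by symmetry. We bound its variance by the Efron–Stein inequality. By (6), the edges contribute $O(n^2\cdot\frac dn\cdot\frac1{nd^2})=O(1/d)$.

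Up to terms not involving $w_j$, the variable $R$ equals
$$u_j\big(f(y_j)-f(w_j)\big)+w_j\big(D_j-(\rho-1)(\mathbb E_\nu f')u_j\big)+E_j.$$
By (5), (7) and (8), the excitations therefore contribute at most
$$O(1/d)+C\,\mathbb E\big\|\bar N\big(u\circ(f'(y)-\mathbb E_\nu f')\big)\big\|^2.$$
The last norm is at most a constant times the largest absolute community average of $f'(y_i)-\mathbb E_\nu f'$. That average tends to zero in $L^2$, by (5) and the law of large numbers. ∎

### B. Establishing parts 1 and 2

Let $x_0$ be the atom or jump. Choose grid points with $|\xi-x_0|\le C/n$ and $\kappa\le\tau\sqrt d\le2\kappa$, where $\kappa$ is a large constant. Then $\varepsilon_f=O(1/\kappa)$, with implied constant independent of $\kappa$. Note that $|\phi|\le1$ and $\phi(0)=\phi'(0)=1/2$.

**An atom.** By (5),
$$\tau\,\mathbb Ef'(y_1)=\tau\,\mathbb Ef'(w_1)+O(1/\kappa)=\tfrac12\nu(\{x_0\})+O(1/\kappa)+o(1).$$
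Take $r\in[n,2n]$, so that no truncation occurs. Lemma 3(i) and Cauchy–Schwarz give $\lambda_2=\mathbb EF^2\ge cd$. Taking traces in (1) gives $\lambda_3\le r/(n-k)=O(1)$. Hence $r\lambda/\theta^2=O(n/d)$.

**A jump.** Let $p_-$ and $p_+$ be the one-sided limits of $p_\nu$ at $x_0$. Write $y_1=H_{11}w_1+\zeta$ and $Z=(H_{11}x_0+\zeta-\xi)/\tau$. The pair $(H_{11},\zeta)$ is independent of $w_1$, and $\mathbb E|Z|=O(1/\kappa)$. When $|H_{11}-1|\le1/2$,
$$\mathbb E[f'(y_1)\mid H_{11},\zeta]=\frac1{H_{11}}\int\phi'(z)\,p_\nu\Big(x_0+\frac{\tau(z-Z)}{H_{11}}\Big)dz.$$
This is bounded, and its difference from $(p_--p_+)\phi(Z)$ tends to zero in probability. The event $|H_{11}-1|>1/2$ contributes $O(1/(d\tau))=o(1)$. Thus
$$\mathbb Ef'(y_1)=\tfrac12(p_--p_+)+O(1/\kappa)+o(1).$$
Also $\mathbb E[w_1f(y_1)]\to0$, because $\mathbb P(f(y_1)\ne0)=O(\tau)$. Lemma 3(i) now gives $\mathbb EF^2\ge c$.

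Next we show that few entries of $f(y)$ are nonzero. On $\mathcal E$, at most $Cn/d$ nodes have $|H_{ii}-1|>1/2$. Let $\mathcal I$ be a set of $t=\lceil C_1n\tau\rceil=o(n)$ other nodes. Lemma 2 gives $\|N_{\mathcal{II}}\|=o(1)$, so $\det H_{\mathcal{II}}\ge4^{-t}$.

Given $A$ and the excitations outside $\mathcal I$, the density of $y_{\mathcal I}$ is therefore at most $(4\|p_\nu\|_\infty)^t$. The probability that some such $\mathcal I$ has all its signals in $[\xi-\tau,\xi+\tau]$ is at most
$$\binom nt(8\tau\|p_\nu\|_\infty)^t\le e^{-t}$$
for large $C_1$.

So for a grid value $r=O(n\tau)$, truncation has probability $O(n^{-2})$. As $F^2\le n$, we obtain $\lambda_2\ge c-o(1)$, while $\lambda_3\le r/(n-k)=o(1)$. Hence $r\lambda/\theta^2=O(n/\sqrt d)$.

**Selection.** In both cases Theorem 1 shows that $g$ is accepted w.h.p. It remains to exclude partitions that split a community, since every other partition different from $g$ has fewer than $k$ blocks.

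Let $g'$ have no singleton and split a community $\mathcal C$. Its stabilizer in $\operatorname{Sym}(\mathcal C)$ does not contain the alternating group. Otherwise, take $i\in\mathcal C$ and another node $j$ in its block; the even permutations fixing $j$ would force all of $\mathcal C$ into that block.

For $s\ge5$, every nontrivial normal subgroup of $\operatorname{Sym}(\mathcal C)$ contains the alternating group. The action on the orbit of $g'$ is therefore faithful, so the orbit has at least $s$ elements.

The output of each run has a law invariant under $\operatorname{Sym}(\mathcal C)$, so it equals $g'$ with probability at most $1/s$. Three independent runs agree on some such partition with probability at most $s^{-2}$. A union bound over the $O(n\log^3n)$ triples completes the proof. ∎

### C. Establishing part 3

We start with a construction that is used again in Section VII. By random relabeling, we may assume that the estimator $\hat g$ is permutation equivariant. Let $g^{ij}$ be obtained from $g$ by exchanging $i\in\mathcal C_1$ and $j\in\mathcal C_2$. Then
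$$\sum_{i,j}\mathbb P_{g^{ij}}(\hat g=g)=\sum_{i,j}\mathbb P_g(\hat g=g^{ij})\le1. \tag{9}$$

Fix $i,j$. Let $\mathbb P_t$, $0\le t\le1$, interpolate the edge probabilities $\pi_e$ linearly from $g$ to $g^{ij}$. The only nonzero slopes are $c_{il}=-c_{jl}=\mp(a-b)/n$, with the upper sign for $l\in\mathcal C_1\setminus i$ and the lower for $l\in\mathcal C_2\setminus j$. The score of the graph is $\sum_ec_e\sigma_e$, where
$$\alpha_e=\frac{A_e}{\pi_e},\qquad\beta_e=\frac{1-A_e}{1-\pi_e},\qquad\sigma_e=\alpha_e-\beta_e.$$
For positive densities $p_t$, differentiating $p_t^{1/q}$ and applying Minkowski's inequality gives, for any exponent $q\ge1$,
$$\int\sup_t|p_t^{1/q}-p_0^{1/q}|^q\le\sup_t\int|\dot p_t/p_t|^q\,p_t. \tag{10}$$

Now let $\mathcal O$ consist of $w$ and, for every node, the number of its neighbors carrying each excitation value. Since $\deg h=1$, the signal is a function of $\mathcal O$. Let $p_t$ be the mass function of $\mathcal O$.

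**Lemma 4.** *Uniformly in $t$, we have $\dot p_t/p_t=O_{L^4}(\sqrt{d/n})$ under $\mathbb P_t$.*

*Proof.* We have $\dot p_t/p_t=\mathbb E_t[\sum c_e\sigma_e\mid\mathcal O]$. We treat the edges at $i$; those at $j$ are handled identically.

Condition on $w$. Divide $\mathcal C_1\setminus i$ and $\mathcal C_2\setminus j$ by excitation value, and split each part into two nearly equal cells. Outside an event of probability $e^{-cn}$, which contributes negligibly, all cells have size at least $cn$.

Match the cells of the two communities so that matched cells $\mathcal I,\mathcal I'$ carry the same value. For each match, choose a third cell $\mathcal I''$ carrying the value $w_i$. For $(l,l',v)\in\mathcal I\times\mathcal I'\times\mathcal I''$, replacing the edges $il,vl'$ by the nonedges $il',vl$ preserves $\mathcal O$. Hence
$$Z=\operatorname*{avg}_{l,l',v}\big(\alpha_{il}\beta_{il'}\alpha_{vl'}\beta_{vl}-\beta_{il}\alpha_{il'}\beta_{vl'}\alpha_{vl}\big)$$
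satisfies $\mathbb E_t[Z\mid\mathcal O]=0$.

Use bars for averages over the pairs $il$ with $l\in\mathcal I$, and add primes for $\mathcal I'$. The first term of $Z$ is the average over $v$ of
$$\big(\operatorname*{avg}_l\alpha_{il}\beta_{vl}\big)\big(\operatorname*{avg}_{l'}\beta_{il'}\alpha_{vl'}\big).$$
Given row $i$ of $A$, these products are independent with mean $\bar\alpha\bar\beta'$. Rosenthal's inequality shows that each factor, and $\bar\alpha$, is $1+O_{L^8}(d^{-1/2})$, while $\bar\beta'=1+O_{L^8}(n^{-1/2})$. By the conditional Marcinkiewicz–Zygmund inequality, the average over $v$ is
$$\bar\alpha\bar\beta'+O_{L^4}((nd)^{-1/2})=\bar\alpha+\bar\beta'-1+O_{L^4}((nd)^{-1/2}).$$
The second term is symmetric, so $Z=\bar\sigma-\bar\sigma'+O_{L^4}((nd)^{-1/2})$.

The matched cells contribute $\frac{b-a}n(|\mathcal I|\bar\sigma-|\mathcal I'|\bar\sigma')$ to the score. Subtracting $\frac{b-a}n|\mathcal I|Z$ does not change its conditional expectation. What remains is $O_{L^4}(\sqrt{d/n})$, because $|\mathcal I|-|\mathcal I'|=O_{L^4}(\sqrt n)$ and, given $w$, $\bar\sigma'=O_{L^4}(d^{-1/2})$. Sum over the boundedly many matches and apply Jensen's inequality. ∎

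Let $R=(p_1/p_0)^{1/4}-1$. By (10), $\mathbb E_gR^4\le C(d/n)^2$. Since $\mathbb E_g(1+R)^4=1$, it follows that $\mathbb E_gR=O(d/n)$.

If $m\le cn\log n/d$, the probability that some sample has $R<-1/2$ is $O(d\log n/n)=o(1)$. Otherwise the log-likelihood ratio is at least $4\sum_\ell(R_\ell-R_\ell^2)$. This sum has mean at least $-Cmd/n$ and variance at most $Cmd/n$.

For small $c$, the likelihood ratio is therefore at least $1/n$ with probability $1-o(1)$, uniformly in $i,j$. By (9), $s^2n^{-1}(\mathbb P_g(\hat g=g)-o(1))\le1$. Hence $\mathbb P_g(\hat g=g)\to0$. ∎

## VII. Proof of Theorem 3

### A. Establishing part 1

**Population quantities.** As in (1), $\mathbb Ex^px^{p'\top}=W^{(n)}_{pp'}P+\Sigma^{(n)}_{pp'}Q$. By Lemma 3(ii) and (5), these coefficients converge to
$$W_{pp'}=\operatorname{Cov}_\nu(\mathcal Bf_p,\mathcal Bf_{p'}),\qquad\Sigma_{pp'}=\operatorname{Cov}_\nu(f_p,f_{p'}).$$
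Put $\Theta=W-\Sigma$, $\Sigma_q=\Sigma+I/q$ and $W_q=W+I/q$. Define
$$\Gamma_q=\max_K\big\{2\operatorname{tr}(K^\top\Theta)-\operatorname{tr}(K^\top\Sigma_qKW_q)\big\}. \tag{11}$$
The maximizer is $K_*=\Sigma_q^{-1}-W_q^{-1}$, and
$$\Gamma_q=\operatorname{tr}(K_*\Theta)\ge\operatorname{tr}(K_*\Sigma K_*W). \tag{12}$$

**Lemma 5.** $\liminf_{q\to\infty}\Gamma_q\ge\Gamma$.

*Proof.* Pad a fixed $K$ with zeros. This shows that the lower limit dominates the objective in (11), without the terms $I/q$, for any finite family in the span of the $f_p$.

The same holds for families in the span of $1$, $t$ and $C_c^1$. Indeed, smooth cutoff, periodization with a long period, and Fejér approximation give convergence in $L^2(\nu)$ together with convergence of $\mathbb E_\nu f'$.

If $\rho=0$, the function $t$ has $\Sigma=1$ and $W=0$, so the objective is unbounded. If $J=\infty$, take functions with $\mathbb E_\nu f'=1$ and $\mathbb E_\nu f^2\to0$. Then $\Sigma\to0$ and $W\to(\rho-1)^2$, and the objective is again unbounded. If $J=1$ and $\rho\neq0$, the function $t$ gives the maximum $\rho^2+\rho^{-2}-2=\Gamma$.

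In the remaining case, take $f$ whose ratio in the definition of $J$ is some $J'>1$. Orthonormalize $1,t,f$ in $L^2(\nu)$ to obtain $1,t,\psi$. This is possible: $\nu$ has a density, so a function that is affine $\nu$-almost everywhere has ratio at most one. With $\beta=\mathbb E_\nu\psi'$, Cauchy–Schwarz gives $1+\beta^2\ge J'$. For the family $(t,\psi)$,
$$\Sigma=I,\qquad\det W=\rho^2,\qquad\operatorname{tr}W=\rho^2+1+(\rho-1)^2\beta^2.$$
The maximum is
$$\operatorname{tr}W+\operatorname{tr}W^{-1}-4=(\rho-\rho^{-1})^2+\beta^2(\rho-1)^2(1+\rho^{-2}).$$
Let $J'\to J$. ∎

Fix $q$ large enough that $\Gamma_q>\gamma$. In particular, $\Theta\ne0$.

**The first stage.** Let $x=x^p+x^{p'}$. The vector $Qx$ has bounded sub-Gaussian norm (see the Appendix), so (F2) controls $Q(\widehat C_x-C_x)Q$. Also
$$\mathbb E\|(\widehat C_x-C_x)P\|_F^2\le\mathbb E\big[\|x\|^2\|Px\|^2\big]/m_1=O(n/m_1).$$
Thus $\|\widehat C_x-C_x\|\to0$ in probability for every pair $p,p'$ whenever $m_1/n\to\infty$.

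Since $\Theta\neq0$, some pair has a population gap bounded away from zero. The selected pair then has such a gap w.h.p. Lemma 1 gives $\hat k=k$ and rough groups with $o(n)$ errors. By polarization, $\widehat\Sigma\to\Sigma$ and $\widehat W\to W$, so $K\to K_*$ in probability.

**The second stage.** Condition on a first stage with these properties. By symmetry, consider $i\in\mathcal C_1$ and the competing group $2$. With $v$ as in (4), put $\hat u=v/\sqrt{2s}$, so that $\|\hat u-u\|\to0$. The comparison is decided by the sum over samples of
$$Z=\sum_{p,p'}K_{pp'}x_i^p\langle\hat u,x^{p'}\rangle.$$
Since $\hat u_i=0$ and $\hat u\perp\mathbf 1$, we have $\mathbb EZ=(\Gamma_q+o(1))/\sqrt{2s}$.

Let bars denote centering under $\nu$. By (5) and Lemma 3(ii), uniformly in $i$,
$$Z=\sum_{p,p'}(K_*)_{pp'}\,\bar f_p(w_i)\sum_{j\ne i}u_j\,\overline{\mathcal Bf_{p'}}(w_j)+o_{L^2}(1).$$
The leading term is bounded in $L^4$. Hence $Z^2$ is uniformly integrable, and (12) gives $\mathbb EZ^2\le\Gamma_q+o(1)$.

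Take $t=1/\sqrt{2s}$. Then $tZ$ is bounded and tends to zero in probability, so
$$\mathbb Ee^{-tZ}\le1-t\,\mathbb EZ+\tfrac{t^2}2\mathbb E[Z^2e^{t|Z|}]\le1-\frac{\Gamma_q-o(1)}{4s}.$$
As $m_1=o(m)$, the comparison fails with probability at most $n^{-\Gamma_q/\gamma+o(1)}$. A union bound over nodes and groups finishes the proof. ∎

### B. Establishing part 2

An estimator can discard samples, so take $m=\lfloor(1-\epsilon)4s\log n/\Gamma\rfloor$. We use the interpolation of Section VI-C.

Let $\mathcal G=\{A:\|M-\bar M\|\le n^{-1/5}\}$. By (F3) and degree concentration, $A$ and all graphs differing from it in one edge lie in $\mathcal G$, except with $\mathbb P_t$-probability smaller than any power of $1/n$. On $\mathcal G$ we have $\|H^{-1}\|\le C$. Let $p_A$ be the density of $y$ given $A$, and set
$$p_t(y)=\mathbb E_t[\mathbb 1_{\mathcal G}\,p_A(y)].$$
Note that $p_0$ does not depend on $i,j$.

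Put $\psi=V'$, $\eta=\sqrt{2/s}$, and
$$\xi_l=(\rho-1)\big[\psi(w_l)\langle u,w\rangle+\rho^{-1}w_l\langle u,\psi(w)\rangle\big].$$
Integration by parts gives $\mathbb E_\nu\psi=0$, $\mathbb E[w_1\psi(w_1)]=1$ and $\mathbb E_\nu\psi^2=\mathbb E_\nu\psi'=J$. Hence $\mathbb E\xi_l^2\to\Gamma$ and $\mathbb E(\xi_j-\xi_i)^2\to2\Gamma$.

**Lemma 6.** *There is a function $\chi(y)$ such that, uniformly in $t$, $\mathbb E_t(\chi-\xi_j+\xi_i)^2\to0$ and*
$$\int|\dot p_t/p_t|^{20}p_t=O(n^{-10}),\qquad\int(\dot p_t/p_t-\eta\chi)^2p_t=o(1/n).$$

*Proof.* We have $\dot p_t=\mathbb E_t[\mathbb 1_{\mathcal G}p_A\sum c_e\sigma_e]$. Let $A^e$ be $A$ with $e$ toggled, and let $\Lambda_e=p_{A^e}(y)/p_A(y)$. If both graphs lie in $\mathcal G$, we may replace $\sigma_e$ by $(1-2A_e)(\Lambda_e-1)$. Indeed, after multiplication by $p_A$ and averaging over $A_e$, both expressions give $p_{A\cup e}-p_{A\setminus e}$.

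Call the resulting sum $\Psi_t$. Then $\dot p_t/p_t=\mathbb E_t[\Psi_t\mid y,\ A\in\mathcal G]$. The unreplaced terms are negligible in every fixed moment.

For a matrix $X$ of bounded rank depending only on $A$, set
$$\Xi(X)=\psi(w)^\top Xw-\operatorname{tr}X.$$
A singular value decomposition shows that $\Xi(X)/\|X\|$ and $\|Xw\|^2/\|X\|^2$ have bounded subexponential norms.

Let $H_e$ be the filter of $A^e$, and $X_e=H_e^{-1}(H_e-H)$. This matrix has bounded rank and norm $O(1/d)$. Since $V''$ is bounded,
$$\log\Lambda_e=\log|\det(I-X_e)|+\sum_l\big[V(w_l)-V(w_l-[X_ew]_l)\big]=\Xi(X_e)+O(d^{-2}+\|X_ew\|^2).$$
Thus $\Lambda_e-1=\Xi(X_e)+O_{L^{20}}(d^{-2})$.

Define the linear map $\mathcal L_M(E)=h(M)^{-1}\,\partial_\tau h(M+\tau E)|_{\tau=0}$, and let $S_e$ be the shift of the single edge $e$. Then $(1-2A_e)X_e-\mathcal L_M(S_e/d)$ has bounded rank and norm $O(d^{-2})$. As $\sum|c_e|=O(d)$, on $\mathcal G$ we obtain
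$$\Psi_t=\Xi(\mathcal L_M(E))+O_{L^{20}}(1/d),\qquad E=\sum_ec_eS_e/d=(\omega_2-\omega_3)(P'-P), \tag{13}$$
where $P'$ is the projector for $g^{ij}$. The error is $o(n^{-1/2})$ because $d\gg\sqrt n$.

With $z=e_i-e_j$, we have $P'-P=(u-\eta z)(u-\eta z)^\top-uu^\top$. Also $h(\bar M+E)-h(\bar M)=(\rho-1)(P'-P)$. Finally, $h(\bar M)^{-1}u=u/\rho$ and $h(\bar M)^{-1}z=z+O(n^{-1/2})$. Therefore
$$\mathcal L_M(E)=-\eta(\rho-1)(zu^\top+\rho^{-1}uz^\top)+o(n^{-1/2}),$$
with an error of bounded rank. So $\Psi_t=\eta(\xi_j-\xi_i)+o_{L^{20}}(n^{-1/2})$ on $\mathcal G$.

It remains to construct $\chi$. The four differences
$$y_i-w_i,\quad y_j-w_j,\quad\langle u,y-\rho w\rangle,\quad\langle u,\psi(y)-\psi(w)-(\rho-1)Jw\rangle$$
tend to zero in $\mathbb P_t$-probability, uniformly in $t$. For the first three, use $\|H-h(\bar M)\|\to0$ on $\mathcal G$. For the last, use Lemma 3(ii) at $t=0$, and then (6) with a coupling that changes only edges at $i$ and $j$.

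Solve these relations for $w_i,w_j,\langle u,w\rangle$ and $\langle u,\psi(w)\rangle$. Substitute the resulting functions of $y$ into $\xi_j-\xi_i$, and clip at a sufficiently slowly growing level. This defines $\chi$. Convergence in $L^2$ follows because $\xi_j-\xi_i$ is bounded in $L^4$. Jensen's inequality now gives both integral bounds. ∎

**The likelihood ratio.** Let $\mathcal Y=\{y:\sup_t|p_t/p_0-1|\le n^{-1/4}\}$. Outside $\mathcal Y$, both $p_0^{1/20}$ and $p_1^{1/20}$ are at most $Cn^{1/4}\sup_t|p_t^{1/20}-p_0^{1/20}|$. Thus (10) and Lemma 6 give $\int_{\mathcal Y^c}(p_0+p_1)=O(n^{-5})$. Define
$$U_{ij}=\mathbb 1\{A\in\mathcal G,\ y\in\mathcal Y\}\log(p_1/p_0).$$
Under $\mathbb P_g$, w.h.p. the indicator equals one for all pairs and all samples.

The densities $p_t$ are comparable on $\mathcal Y$, so integrating Lemma 6 over $t$ gives
$$U_{ij}=\eta(\xi_j-\xi_i)+o_{L^2}(n^{-1/2}).$$
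Moreover $|U_{ij}|\le2n^{-1/4}$ and $\mathbb E_ge^{U_{ij}}=1+O(n^{-5})$. Expanding the exponential yields $\mathbb E_gU_{ij}=-(1+o(1))\eta^2\Gamma$.

Fix sets $\mathcal I_1\subset\mathcal C_1$ and $\mathcal I_2\subset\mathcal C_2$ of size $\lfloor n/\log n\rfloor$. Define $\xi_l^0$ like $\xi_l$, but with $u$ set to zero on these sets. This changes it by $o_{L^2}(1)$.

For $i\in\mathcal I_1$ and $j\in\mathcal I_2$, the variable $U_{ij}-\mathbb E_gU_{ij}-\eta(\xi_j^0-\xi_i^0)$ is centered and has variance $o(1/n)$. Its absolute value exceeds $n^{-1/5}$ with probability at most $e^{-n^c}$. Truncation, Bernstein's inequality and a union bound give, w.h.p. and for all these pairs,
$$\sum_\ell U_{ij}^{(\ell)}=\eta(T_j-T_i)-8(1-\epsilon)\log n+o(\log n),\qquad T_l:=\sum_\ell\xi_l^{0,(\ell)}. \tag{14}$$

**A more likely partition.** Condition on all excitations outside $\mathcal I_1\cup\mathcal I_2$. The variables $T_l$ for $l\in\mathcal I_1\cup\mathcal I_2$ are then i.i.d.

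Fix $\kappa\in(\sqrt{1-\epsilon},1)$. Choose $D$ so large that a standard normal exceeds $\kappa\sqrt{2D}$ with probability greater than $e^{-\kappa D}$. Divide the samples into $B=\lfloor\log n/D\rfloor$ nearly equal blocks.

By Chebyshev's inequality, w.h.p. every block sum has conditional variance $(1+o(1))\Gamma m/B$, and the conditional third absolute moments in every block sum to $O(m/B)$. By the Berry–Esseen theorem, each block sum then exceeds $\kappa\sqrt{2D\Gamma m/B}$ with probability at least $e^{-\kappa D}$. Multiplying over blocks,
$$T_l\ge(\kappa-o(1))\sqrt{2m\Gamma\log n}$$
with conditional probability at least $n^{-\kappa}$. The same holds for $-T_l$.

Since $n^{1-\kappa}/\log n\to\infty$, w.h.p. some $j\in\mathcal I_2$ attains the upper deviation and some $i\in\mathcal I_1$ the lower one. For this pair, (14) is at least
$$\big(8\sqrt{1-\epsilon}\,(\kappa-\sqrt{1-\epsilon})-o(1)\big)\log n\ge c\log n.$$

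Write $p_1^{ij}$ for $p_1$, which is bounded above by the signal density under $g^{ij}$. By (9),
$$1\ge\sum_{i,j}\int\mathbb P(\hat g=g\mid y^{(1)},\dots,y^{(m)})\prod_\ell p_1^{ij}(y^{(\ell)})\ \ge\ n^c\big(\mathbb P_g(\hat g=g)-o(1)\big).$$
Hence $\mathbb P_g(\hat g=g)\to0$. ∎

## VIII. Discussion

Excitations with the same covariance can require very different numbers of signals. On dense graphs, a Gaussian excitation needs order $n\log n$ signals under the conditions of Theorem 3. For the same filter, a uniform excitation needs $O(\sqrt n\log n)$ and a binary one needs $O(\log n)$. In each case the number of communities is found exactly, although by an eigenvalue gap rather than the description-length rule of [1].

Three questions remain open. We have no matching lower bound for densities with a jump. The lower bound for discrete laws covers only first-order filters, because a switching need not preserve higher powers of the shift. Finally, the sample size in Theorem 3 suffices for all $d\ge c\log n$, but its necessity is proved only for $d\gg\sqrt n$. Extending the converse would require cancellation among the remainders in (13).

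## Appendix: The Sub-Gaussian Bound

Let $x=x^p+x^{p'}$, so that $|x_j-x_l|\le4$, and let $v=Qv$. Choose a uniform maximum matching inside each community, and let $v^\pi$ be $v$ with matched entries exchanged. Then $\mathbb E_\pi(v-v^\pi)=c_sv$, where $c_s=1$ for odd $s$ and $c_s=s/(s-1)$ for even $s$. Hence
$$\mathbb Ee^{c_s\langle v,x\rangle}\le\mathbb E\exp\sum_{\{j,l\}\text{ matched}}(v_j-v_l)(x_j-x_l)\le e^{16\|v\|^2}.$$
The first inequality is Jensen's. For the second, exchanging matched entries of $x$ independently preserves its law and attaches independent signs to the summands, so Hoeffding's lemma applies. ∎
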